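# False Discovery Rates for Spatial Signals without a Prespecified Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

The false discovery rate (FDR) on clusters is defined relative to a partition, and a set of rejected locations that controls it for one partition can fail completely for another. We study the cost of leaving the partition open. We give a randomized procedure that reports one set of locations, a cluster being discovered if it contains one of them. The guarantees hold in finite samples and for arbitrary signals, provided the p-values have a dependency graph with a known bound on its degree.

The partition may be chosen *after seeing the data*, among all cuts of a given hierarchy or all recursive dyadic partitions of a grid: with prescribed probability, the proportion of false clusters is at most $q$ in all of them at once. The FDR on clusters is also controlled for every data-independent partition whose clusters belong to a given family $\mathcal S$. A variant controls the size weighted FDR for all such partitions of the whole domain.

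For independent p-values, with $s$ signals among $n$ locations, we prove nearly matching bounds on the p-value cut-off that these guarantees permit, down to the Bonferroni cut-off. Free choice of a cut of the dyadic hierarchy lowers the usual cut-off $s/n$ by a factor $2^{1/q}$, up to factors of order $q^{-3}\log n$. Validity for all partitions into members of $\mathcal S$ lowers it by a factor of order $\log|\mathcal S|$, for the worst families. For dyadic partitions, size weighting replaces it by $(s/n)^2$, up to a logarithm.

Key words: FDR, multiple testing, clusters, hierarchical testing, post hoc inference, weighted testing procedures.

## 1 Introduction

Suppose that a signal is measured with noise at the $n\ge2$ locations of a set $D$, and that $p_x$ is a p-value for its absence at $x$. Let $D_0$ be the set of locations without signal, $D_1=D\setminus D_0$ and $s=|D_1|$. The BH procedure of Benjamini and Hochberg (1995) detects signals whose p-values are of order $s/n$, whereas the Bonferroni procedure needs p-values of order $1/n$.

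Benjamini and Heller (2006) argued that findings are reported as regions, so that errors should be counted in regions. For a given partition of $D$ they controlled the FDR on clusters, with unit or size weights, and then trimmed the discovered clusters. Their partition must be based on outside information and supplied to the procedure, and the FDR on clusters is not guaranteed to survive the trimming. In their discussion they ask for methods in which the same data serve for partitioning and for testing.

The choice of partition matters greatly. Suppose that many strong signals occupy the left half of $D$. The BH procedure at level $q$ then rejects some $qs/2$ locations in the right half. A reader who regards the left half as one region, and divides the right half finely, finds that almost all discovered regions are false. This is essentially the objection of Chumbley and Friston (2009) to location-wise FDR control. Familywise error control is immune to it. If every partition is admitted, little else is: the partition $\{D_0,D_1\}$ has an FDR of at least half the familywise error rate.

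We show that the situation changes when the *shapes* of the clusters are restricted, although their number, sizes and arrangement remain free and exponentially many partitions are admitted. Section 2 gives the definitions and the assumption of local dependence used throughout. Section 3 introduces a procedure that screens $D$ by one random draw of a region and then trims that region. Its output controls the FDR on locations, and the FDR on clusters for every data-independent partition into the given shapes. Section 4 shows that a recursive partition may even be chosen after inspecting all the data. Section 5 treats size weights. Section 6 gives lower bounds, under independence, that apply to all procedures. It also shows that for sparse independent normal signals, at fixed levels, the post hoc guarantee is available at the sharp boundary of location-wise testing.

The closest earlier work is the p-filter of Barber and Ramdas (2017), which controls the FDR for each partition on a list supplied in advance. We return to it, and to the sources of the ideas used here, in section 7.

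## 2 False Discovery Rates over a Family of Partitions

We assume that $P(p_x\le t)\le t$ for $x\in D_0$. Nothing is assumed about $D_1$ or about the marginal distributions of its p-values.

We also assume that there is a graph on $D$, with all degrees at most $\Delta-1$, such that the vectors of p-values on two disjoint sets are independent whenever no edge joins the sets. Only $\Delta$ needs to be known. Independence is the case $\Delta=1$. Noise of finite range on a grid is covered, whatever the dependence within that range.

**Definition 2.1.** *A family of shapes $\mathcal S$ is a collection of nonempty subsets of $D$ that includes $D$ and the singletons. An $\mathcal S$-partition is a partition of some $B\in\mathcal S$, the region of interest, into clusters that belong to $\mathcal S$.*

A procedure reports a set $R\subset D$. A cluster $C$ is *discovered* if $C\cap R\ne\emptyset$, and is *null* if $C\subset D_0$. These are the conventions of Benjamini and Heller (2006) for clusters after trimming.

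**Definition 2.2.** *For a partition $\mathcal P$, let $r$ be the number of discovered clusters and $v$ the number of discovered null clusters. With $0/0=0$, put*
$$Q_c(\mathcal P)=\frac vr,\qquad Q_s(\mathcal P)=\frac{\text{total size of the discovered null clusters}}{\text{total size of the discovered clusters}}.$$
*The FDR on clusters is $\mathrm{FDR}_c(\mathcal P)=EQ_c(\mathcal P)$, and the size weighted FDR is $\mathrm{WFDR}_s(\mathcal P)=EQ_s(\mathcal P)$.*

The partition of $B$ into singletons gives the ordinary FDR on the locations in $B$. The *power* is $E|R\cap D_1|/s$.

A *hierarchy* on a finite set is a rooted binary tree of subsets, called nodes. The root is the whole set, the leaves are the singletons, and every non-leaf node is the disjoint union of its two children.

**Definition 2.3.** *Let $D$ be a product of $d$ sets, each with a given hierarchy. A cell is a product of $d$ nodes. A cell is split along an axis by replacing its node on that axis by the two children. A recursive partition is one obtained from $\{D\}$ by successive splits.*

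For $d=1$ the recursive partitions are the *cuts* of one hierarchy, such as a dendrogram of a brain volume built from a preparatory scan. The hierarchy may have any depth, and different branches may be cut at different heights. For $d>1$ the definition includes all recursive dyadic partitions of a grid, with the axis chosen anew at every split.

## 3 Controlling the FDR for All Partitions into Given Shapes

Once the discovered clusters are removed from a region of interest, what remains contains no reported location. We therefore look for a screening region that has little volume in any such remainder.

A *remainder of order $k\ge0$* is a set $G=B\setminus(S_1\cup\dots\cup S_k)$ with $B,S_1,\dots,S_k\in\mathcal S$. Let $\mathcal G_k$ list these sets, one for each of the $|\mathcal S|^{k+1}$ tuples. We say that a probability distribution $\pi$ on the subsets of $D$ is a *prior of cost $\ell$* if $\ell\ge\log(2|\mathcal S|)$, the set $D$ has probability $\pi(D)\ge1/2$, and
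$$\sum_{k\ge0}e^{-(k+1)\ell}\sum_{G\in\mathcal G_k}\pi\{W:W\setminus G=W'\}\le2\pi(W')\quad\text{for all }W'\subset D.\tag{1}$$

**Lemma 3.1.** *(a) Every family $\mathcal S$ has a prior of cost $\ell=\log(2|\mathcal S|)$.*

*(b) If $D$ can be ordered so that all shapes are intervals, there is a prior of cost $\ell=4\log(2n)$ under which the indicator of $W$ is a Markov chain.*

The proof is in appendix A.1. Thus $\ell=O(\log n)$ for any family of polynomial size, such as the rectangles or balls in a grid of fixed dimension. Part (b) applies to the nodes of any hierarchy.

Let $\mathcal T=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$, and fix a prior of cost $\ell$ and a working level $0<a\le1/3$.

**Procedure 3.1.** *Random screening and trimming.*

1. *Screening stage: for $\tau\in\mathcal T$ and $W\subset D$, let $t(\tau)=a\tau$ and*
$$F(\tau,W)=\#\{x\in W:p_x\le t(\tau)\}-\tau|W|.$$
*Draw one pair $(\tau,W)$ with probability proportional to $\pi(W)\exp\{F(\tau,W)/(2\Delta)\}$.*
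2. *Trimming stage: report $R=\{x\in W:p_x\le t(\tau)\}$.*

With the prior of lemma 3.1(b), the draw can be made exactly in $O(n\log n)$ arithmetic operations, using the forward recursion of a two-state chain for each $\tau$.

The analysis rests on two properties of the draw. Both proofs remain valid for any nonrandom cut-off function $t(\tau)$, and after subtracting a nonrandom function of $\tau$ from $F$. The first property is that screening has little effect on the null p-values.

**Lemma 3.2.** *Let $I\subset D_0$ contain no two adjacent locations, and let $Z\subset D$ contain no location in or adjacent to $I$. Then*
$$P\big(p_x\le t(\tau)\text{ for all }x\in I\mid\tau,W,(p_z)_{z\in Z}\big)\le\big(e\,t(\tau)\big)^{|I|}.$$

*Proof.* Let $J$ consist of $I$ and its neighbours, so $|J|\le\Delta|I|$. Fix $(\tau_0,W_0)$ with $\pi(W_0)>0$, and let $h$ be the probability of drawing this pair given the data. Let $h_0$ be the same probability computed with $J$ omitted from all the counts in $F$. The omission lowers each score by between $0$ and $\Delta|I|$, so $e^{-|I|/2}\le h/h_0\le e^{|I|/2}$.

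The p-values on $I$ are mutually independent, and jointly independent of those outside $J$. Hence, for $t=t(\tau_0)$ and any nonnegative function $\varphi$ of $(p_z)_{z\in Z}$,
$$E\big[\varphi h\,1\{p_x\le t\text{ for all }x\in I\}\big]\le e^{|I|/2}t^{|I|}E[\varphi h_0]\le(et)^{|I|}E[\varphi h].\qquad\square$$

The second property is that $W$ has little volume in any remainder with few reported locations. Write
$$u(G)=\tau|W\cap G|,\qquad L(\delta)=2\Delta\{\ell+\log(2/\delta)\}.$$

**Lemma 3.3.** *For $0<\delta<1$, with probability at least $1-\delta$,*
$$u(G)\le|R\cap G|+(k+1)L(\delta)\quad\text{for all }k\ge0\text{ and }G\in\mathcal G_k.\tag{2}$$

*Proof.* Condition on the data and on $\tau$, and set
$$Y=\sum_{k\ge0}e^{-(k+1)\ell}\sum_{G\in\mathcal G_k}\exp\Big\{\frac{u(G)-|R\cap G|}{2\Delta}\Big\}.$$
Since $u(G)-|R\cap G|=F(\tau,W\setminus G)-F(\tau,W)$,
$$EY=\frac{\sum_ke^{-(k+1)\ell}\sum_{G\in\mathcal G_k}\sum_W\pi(W)e^{F(\tau,W\setminus G)/(2\Delta)}}{\sum_W\pi(W)e^{F(\tau,W)/(2\Delta)}}.$$
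Grouping the numerator by $W'=W\setminus G$ and using (1) gives $EY\le2$. So $Y\le2/\delta$ with probability at least $1-\delta$. Each term of $Y$ is then at most $2/\delta$, which implies (2). $\square$

**Theorem 3.1.** *Let $0<q<1$ and $a\le q/\{20L(q/2)\}$. Then procedure 3.1 satisfies $\mathrm{FDR}_c(\mathcal P)\le q$ for every fixed $\mathcal S$-partition $\mathcal P$. The same holds for any $\mathcal S$-partition chosen as a function of $(\tau,W)$.*

**Theorem 3.2.** *For every $\tau_0\in\mathcal T$ and every union $U$ of $k$ shapes, procedure 3.1 satisfies*
$$E|R\cap D_1|\ge\sum_{x\in U}P(p_x\le a\tau_0)-\tau_0|U|-2\Delta(k+3)\ell.$$

The proofs are in appendices A.2 and A.3. Two choices of $U$ show what theorem 3.2 means.

First take $U=D$ and $s/(8n)<\tau_0\le s/(4n)$. If $s\ge32\Delta\ell$ and the signals have p-values at most $as/(8n)$, the power is at least $1/2$ wherever they lie. So the cut-off is of the same order as that of the BH procedure at level $a$.

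Next suppose, as in the model of Benjamini and Heller (2006), that the signal occupies a fraction $h$ of each of several clusters of size $c$. Suppose that these clusters are shapes and that $hc$ is large compared with $\Delta\ell$. Taking $U$ to be their union gives a cut-off of order $ah$, however small a part of $D$ they cover. The procedure thus obtains the reduction in multiplicity that comes from screening by clusters, without being given the clusters.

## 4 Choosing the Partition after Seeing the Data

A partition chosen after the fact can exploit the positions of the false rejections. For some simple families nothing can be done about this. On a line, any falsely rejected location can be isolated in a partition into at most three intervals, and then $Q_c\ge1/3$. Keeping $Q_c$ below $1/3$ for all interval partitions at once is therefore the same as making no false rejection.

In a recursive partition, isolating a location usually takes many splits, and these separate true discoveries from each other as well. The next theorem turns this into a guarantee for every configuration of the signal.

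**Theorem 4.1.** *In the setting of definition 2.3, let $\mathcal S$ contain all cells. Let $0<q,\alpha<1$, put $K=1+\Delta/q$, and suppose that*
$$a\le\frac{\alpha}{6400\,K^3(2d)^K\,L(\alpha/8)}.$$
*Then procedure 3.1 satisfies*
$$P\big(Q_c(\mathcal P)\le q\text{ for every recursive partition }\mathcal P\big)\ge1-\alpha.$$

The proof is in appendix A.4. It follows that $\mathrm{FDR}_c\le q+\alpha$ for a recursive partition chosen from the data in any way. The rule need not be specified, and it may even use knowledge of which rejections are false.

There are at most $2^dn$ cells, so we may take $\ell\le\log(2^{d+1}n)$. For one hierarchy, independent p-values and fixed $\alpha$, the working level is of order $q^32^{-1/q}/\log n$, whatever the depth of the hierarchy. Theorem 3.2 applies as before. If $a$ also meets the bound of theorem 3.1, the same set $R$ carries both guarantees.

## 5 Controlling the Size Weighted FDR

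Under size weights, one falsely rejected location can make a large null cluster a discovery, while the true discoveries may all lie in small clusters. A smaller cut-off is needed.

**Procedure 5.1.** *Run procedure 3.1 with $t(\tau)=a\tau^2$, and with $\tau n$ subtracted from $F(\tau,W)$. Report $R'=R$ if $|R|\ge\tau n$, and $R'=\emptyset$ otherwise.*

**Theorem 5.1.** *Let $0<q<1$ and $a\le q/\{20L(q/2)\}$. Procedure 5.1 has the following properties.*

*(a) $\mathrm{FDR}_c(\mathcal P)\le q$ for every fixed $\mathcal S$-partition, and $\mathrm{WFDR}_s(\mathcal P)\le q$ for every fixed $\mathcal S$-partition of the whole of $D$.*

*(b) If $\mathcal S$ contains the nodes of a hierarchy on $D$, then $E\max_{\mathcal P}Q_s(\mathcal P)\le q$, where the maximum is over the cuts of that hierarchy.*

*(c) For every $\tau_0\in\mathcal T$,*
$$E|R'\cap D_1|\ge\sum_{x\in D}P(p_x\le a\tau_0^2)-2\tau_0n-8\Delta\ell.$$

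The proof is in appendix A.5.

## 6 Lower Bounds and a Normal Example

In this section $D=\{1,\dots,n\}$ with $n$ a power of two, and $1\le s\le n/2$. The p-values are independent, uniform on $D_0$, and have a common density $g$ on $D_1$. A *dyadic partition* is a cut of the hierarchy of dyadic intervals.

### 6.1 Lower Bounds

**Theorem 6.1.** *For each $\ell\ge2\log(500n)$ there is a family of shapes $\mathcal S_\ell$, depending only on $n,s,\ell$ and satisfying $\log(2|\mathcal S_\ell|)\le\ell$, such that the following holds. Suppose that a possibly randomized procedure meets one of these requirements for every placement of the $s$ signals, and define $\varepsilon$ and $k$ accordingly.*

*(a) $\mathrm{FDR}_c\le q$ for every $\mathcal S_\ell$-partition. Here $\varepsilon=2q$ and $k=\lceil4s/\ell\rceil$.*

*(b) With probability at least $1-\alpha$, $Q_c\le q$ for all dyadic partitions. Here $\varepsilon=\alpha$ and $k=\lceil32s\,2^{-1/q}\rceil$.*

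*(c) $\mathrm{WFDR}_s\le q$ for every dyadic partition. Here $\varepsilon=2q$ and $k=\lceil4s^2/n\rceil$.*

*Then for every $\gamma>0$ there is a placement at which the power is at most*
$$\varepsilon+\frac ks+P\big(g(p)>\gamma\big)+\sqrt{\frac{2k\gamma}{n}},$$
*where $p$ has density $g$.*

The proof is in appendix A.6.

Let the non-null p-values be uniform on $[0,t]$, and ask for power $1/2$ at every placement. If $\varepsilon+k/s\le1/4$, the choice $\gamma=1/t$ shows that $t\le32k/n$ is necessary. Theorems 3.2 and 5.1(c) give sufficient values of $t$ when $s\ge32\ell$. Under these side conditions the orders of magnitude are as follows. The levels are fixed, except for $q$ in the second row, and $\ell=4\log(2n)$ in the last two rows.

| Requirement | Sufficient $t$ | Necessary $t$ |
|---|---|---|
| (a) $\mathrm{FDR}_c$ for all $\mathcal S_\ell$-partitions | $s/(n\ell)$ | $s/(n\ell)$ |
| (b) $Q_c\le q$ for a dyadic partition chosen post hoc | $(s/n)\,2^{-1/q}\,q^3/\log n$ | $(s/n)\,2^{-1/q}$ |
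| (c) $\mathrm{WFDR}_s$ for all dyadic partitions | $(s/n)^2/\log n$ | $(s/n)^2$ |

An entry smaller than $1/n$ is to be replaced by $1/n$, since the Bonferroni procedure meets all three requirements.

### 6.2 Sparse Normal Signals

Let $p_x$ be the one-sided p-value of an observation that is $N(0,1)$ on $D_0$ and $N(\mu,1)$ on $D_1$. Let $n\to\infty$ with $s=\lfloor n^{1-\beta}\rfloor$, $0<\beta<1$. We call $\rho^*$ the *boundary* of a requirement if, for $\mu=\sqrt{2\rho\log n}$, power tending to one uniformly over placements is attainable when $\rho>\rho^*$ and unattainable when $\rho<\rho^*$.

**Corollary 6.1.** *Fix $0<q<1/2$, $0<\alpha<1$ and $\zeta>0$.*

*(i) Let $\mu=\sqrt{2\log(n/s)}+y$ with $y$ fixed. Procedure 3.1 can be tuned to meet requirement (b), to have $\mathrm{FDR}_c\le q$ for every fixed partition of an interval into intervals, and to have power at least $\Phi(y)-o(1)$ uniformly over placements.*

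*(ii) Requirement (a) with $\ell=n^\zeta$ has boundary $\min(\beta+\zeta,1)$. So does requirement (b) when its level $q$ is replaced by $1/(\zeta\log_2n)$. Requirement (c) has boundary $\min(2\beta,1)$.*

*Proof.* Take $\tau_0\in\mathcal T$ within a factor two of $s/(n\log n)$.

For (i), let $\mathcal S$ be the intervals, use lemma 3.1(b), and take the largest $a$ allowed by theorems 3.1 and 4.1. Then $\log\{1/(a\tau_0)\}=\log(n/s)+O(\log\log n)$. The upper $a\tau_0$ quantile of the normal distribution is therefore at most $\sqrt{2\log(n/s)}+o(1)$, and theorem 3.2 with $U=D$ gives the claim.

For (ii), let $\rho^*$ be the stated value. If $\rho^*<1$, then $\ell=o(s)$ and the largest permitted $a$ gives $t(\tau_0)=n^{-\rho^*+o(1)}$. Theorems 3.2 and 5.1(c) then give power tending to one for $\rho>\rho^*$. If $\rho^*=1$, use the Bonferroni procedure.

Conversely, in theorem 6.1 we have $k/s\to0$ and $n/k=n^{\rho^*+o(1)}$. For $\rho<\rho'<\rho^*$ take $\gamma=n^{\rho'}$. Since $\log g(p)$ is $N(\rho\log n,\,2\rho\log n)$, the bound on the power tends to $\varepsilon<1$. $\square$

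The limit $\Phi(y)$ in (i) matches the sharp boundary that Abraham et al. (2024) found for location-wise testing alone.

## 7 Discussion

Under local dependence, an investigator who wants FDR control on clusters need not commit to a partition. A family of shapes suffices if the partition is later chosen from outside information. A hierarchy suffices if it is chosen from the data. The two error rates of Benjamini and Heller (2006) differ sharply in this respect. For dyadic partitions at fixed levels, unit weights lower the cut-off by at most a logarithmic factor, while size weights square it until the Bonferroni cut-off is reached.

Several earlier methods guarantee error control at more than one resolution. The p-filter (Barber and Ramdas, 2017; Ramdas et al., 2019) imposes one condition for each listed partition. It allows positive dependence of any range, which our assumption does not. It does not cover a choice from the list made after seeing the data, and we know of no power guarantee for it over families like ours. Yekutieli (2008) controls FDRs on a given tree of hypotheses. Katsevich et al. (2023) allow the rejections to be summarized by a filter named in advance. Pacifico et al. (2004) form clusters from the data by a fixed rule, as the components of an excursion set.

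The simultaneous bounds of Goeman and Solari (2011), Rosenblatt et al. (2018) and Durand et al. (2020) permit any post hoc choice of regions. Used to decide which clusters contain signal, they give familywise control, and so forgo the power of the FDR at fine resolutions. Finner and Roters (2001) showed that FDR control over all subsets of a rejection set forces familywise control. Xu et al. (2025) characterize procedures with post hoc choice of the loss through e-values. To our knowledge, the power attainable under post hoc choice of a partition had not been determined.

Our tools are borrowed from several sources. The screening stage is the exponential mechanism of McSherry and Talwar (2007). Lemma 3.2 is an instance of the principle that a stable selection nearly preserves validity (Dwork et al., 2015; Zrnic and Jordan, 2023). For $W=D$ the score $F$ is the objective of the support line procedure of Soloff et al. (2024). Lemma 3.3 follows the argument of Peierls (1936), and the count in the proof of theorem 4.1 resembles those for greedy lattice animals (Cox et al., 1993).

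The results have clear limits. The constants are large, and we have not evaluated the procedures on data or by simulation. The output is randomized, and we give an efficient sampler only for intervals and single hierarchies. The exponential factor in theorem 4.1 is shown to be sharp only for $d=\Delta=1$. Finally, screening reduces multiplicity but does not average the measurements. To gain signal to noise ratio, one can let the elements of $D$ be small clusters with p-values computed from their means, but this finest resolution must be fixed in advance.

## A Appendix: Proofs of Theorems

### A.1 Proof of lemma 3.1

(a) Draw a random remainder $G$ by choosing $k$ with probability $2^{-(k+1)}$ and then a uniform entry of $\mathcal G_k$. Each entry has probability $e^{-(k+1)\ell}$. Starting from $D$, toss a fair coin until the first head, and at each tail delete an independent copy of $G$. Let $\pi$ be the law of the set that is left.

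The order of the deletions is immaterial, so conditioning on the first toss gives
$$\pi(W')=\tfrac12\,1\{W'=D\}+\tfrac12P(W\setminus G=W'),$$
where $W\sim\pi$ is independent of $G$. This gives both $\pi(D)\ge1/2$ and (1).

(b) Identify $D$ with $\{1,\dots,n\}$. Put $w_0=1$, $w_i=1\{i\in W\}$ and $\theta=1/(2n)$. Let $\pi(W)=\theta^{b(W)}(1+\theta)^{-n}$, where $b(W)$ counts the pairs $(i-1,i)$ with $w_{i-1}\ne w_i$. This is a Markov chain, and $(1+\theta)^n\le2$, so $\pi(D)\ge1/2$.

A remainder $G$ of order $k$ consists of at most $k+1$ maximal intervals. If $W\setminus G=W'$, then $W'$ misses $G$ and $W=W'\cup X$ with $X\subset G$. Pairs with both members outside $G$ contribute equally to $b(W)$ and $b(W')$. At most $2(k+1)$ pairs have exactly one member in $G$. Pairs inside $G$ contribute nothing to $b(W')$.

The set $X$ is specified by its first indicator in each interval and by its changes within the intervals. Summing over these,
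$$\pi\{W:W\setminus G=W'\}\le\theta^{-2(k+1)}\,2^{k+1}(1+\theta)^n\,\pi(W')\le2(8n^2)^{k+1}\pi(W').$$
Since $|\mathcal S|\le n^2$ and $e^\ell=16n^4$, the left side of (1) is at most $2\pi(W')\sum_k2^{-(k+1)}=2\pi(W')$. $\square$

### A.2 Proof of theorem 3.1

Write $L=L(q/2)$, and note that $L>6$. Let $\mathcal E$ be the event (2) with $\delta=q/2$. Give each cluster the weight $w(C)=\min\{u(C),L+1\}$, and let $M=\sum_{C\in\mathcal P}w(C)$. These are functions of $(\tau,W)$. A cluster with $u(C)=0$ is never discovered and may be ignored, as may the case $M=0$.

A cluster is a remainder of order $0$. So on $\mathcal E$ every discovered cluster satisfies
$$|R\cap C|\ge\max\{1,u(C)-L\}\ge u(C)/w(C).$$
For a null cluster, lemma 3.2 gives $E(|R\cap C|\mid\tau,W)\le e\,t(\tau)\,u(C)/\tau$. By Markov's inequality,
$$P(C\text{ is discovered and }\mathcal E\text{ holds}\mid\tau,W)\le e\,\frac{t(\tau)}{\tau}\,w(C).\tag{3}$$
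Summing over the null clusters gives $E(v1_{\mathcal E}/M)\le ea$.

Suppose that $\mathcal E$ holds and $r\ge1$ clusters are discovered. The union of the undiscovered clusters is a remainder of order $r$ that misses $R$. By (2), their total weight is at most $(r+1)L$. Hence
$$M\le r(L+1)+(r+1)L\le(3L+1)r.$$
Therefore $\mathrm{FDR}_c(\mathcal P)\le P(\mathcal E^c)+(3L+1)ea\le q/2+q/2$. $\square$

### A.3 Proof of theorem 3.2

Let $\nu$ be the product of the uniform distribution on $\mathcal T$ and $\pi$. The term of (1) with $W=D$ and $G=D\setminus U$ gives $\pi(U)\ge e^{-(k+1)\ell}/4$. Since $4|\mathcal T|\le4n\le e^{2\ell}$, we get $\nu(\tau_0,U)\ge e^{-(k+3)\ell}$.

Given the data, the draw has law $h=\nu e^{F/(2\Delta)}/\mathcal Z$, where $\mathcal Z$ is the normalizing constant. The Kullback–Leibler divergence of $h$ from $\nu$ is nonnegative, so
$$E_hF\ge2\Delta\log\mathcal Z\ge F(\tau_0,U)-2\Delta(k+3)\ell.\tag{4}$$
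Lemma 3.2 and $e\,t(\tau)\le\tau$ give $E|R\cap D_0|\le E(\tau|W|)$. Hence
$$E|R\cap D_1|\ge E(|R|-\tau|W|).\tag{5}$$
The right side is $EF(\tau,W)$, and taking expectations in (4) completes the proof. $\square$

### A.4 Proof of theorem 4.1

Put $\delta=\alpha/8$ and $L=L(\delta)$, and note that $K>2$. We use the fact that any set of $m$ locations contains at least $m/\Delta$ pairwise non-adjacent ones.

For the proof only, let $Z$ contain each location independently with probability $1/(2K\Delta)$, independently of the data and the draw. Let
$$T=R\cap D_1\cap Z.$$
This set is determined by $\mathcal F=\sigma(Z,\tau,W,(p_z)_{z\in Z})$.

**Step 1: remainders that miss $T$ are small.** Let $\mathcal G^*$ consist of $D$ and the remainders of order 1. It has at most $e^{2\ell}$ members, and $e^{2\ell}e^{-L/\Delta}\le\delta$. We claim that, with probability at least $1-3\delta$,
$$u(G)\le8KL\quad\text{for every }G\in\mathcal G^*\text{ with }G\cap T=\emptyset.\tag{6}$$

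Condition on $(\tau,W)$, and take $G\in\mathcal G^*$ with $u=u(G)>8KL$. If $|R\cap G\cap D_0|\ge u/2$, this set contains $j=\lceil u/(2\Delta)\rceil$ pairwise non-adjacent locations. By lemma 3.2, the probability of this is at most
$$\binom{|W\cap G|}{j}(ea\tau)^j\le\Big(\frac{e^2au}{j}\Big)^j\le(2e^2\Delta a)^j\le e^{-j}\le e^{-L/\Delta}.$$
Combine a union bound with lemma 3.3. With probability at least $1-2\delta$, every $G\in\mathcal G^*$ with $u(G)>8KL$ satisfies
$$|R\cap G\cap D_1|\ge u(G)/2-2L\ge2KL.$$
A given set of at least $2KL$ locations misses $Z$ with probability at most $e^{-L/\Delta}$. A second union bound gives (6).

**Step 2: a tree determined by $T$.** For a nonempty set $A$, let $\langle A\rangle$ be the smallest cell containing it. Its sides are the smallest nodes containing the projections of $A$. By minimality, both halves of any split of $\langle A\rangle$ meet $A$.

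Define a rooted tree whose vertices $y$ carry cells $S_y$. The root carries $D$. If $T\ne\emptyset$, put
$$H_y=\langle T\cap S_y\rangle,\qquad G_y=S_y\setminus H_y.$$
For each axis along which $H_y$ can be split, give $y$ two children, carrying the two halves of $H_y$. If $T=\emptyset$, the tree is the root alone and $G_y=D$. We call $G_y$ the *shell* of $y$. Each vertex has at most $2d$ children, and each shell belongs to $\mathcal G^*$ and misses $T$.

*Claim.* Let $C$ be a cell with $T\cap C=T\cap S_y\ne\emptyset$. Suppose that a recursive partition of $C$ has $k$ clusters meeting $T$, with union $U$. Then there is a subtree rooted at $y$, with $k-1$ non-leaf vertices, whose shells cover $S_y\setminus U$.

We use induction on the number of splits.

- If there is no split, then $U=C\supset H_y$, and the vertex $y$ alone suffices.
- If the first split leaves $T\cap C$ in one half, apply the induction hypothesis to that half and the same $y$.
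- Otherwise both halves $C',C''$ meet $T$, so $C$ and $H_y$ have the same side on the axis of the split. The two children $y',y''$ for this axis satisfy $T\cap S_{y'}=T\cap C'$ and $T\cap S_{y''}=T\cap C''$. Apply the hypothesis to both, and join the two subtrees at $y$. Since $S_y=G_y\cup S_{y'}\cup S_{y''}$, the resulting subtree has the required properties.

**Step 3: a bad partition yields a short walk.** Let $\mathcal B$ be the event that some recursive partition has $v/r>q$. On $\mathcal B$, select such a partition and one reported location from each of its $v$ discovered null clusters. From these locations select a pairwise non-adjacent set $I_0$ with $|I_0|\ge v/\Delta$. All selections are made without reference to $Z$. Then $r<(K-1)|I_0|$.

Let $I$ consist of the locations of $I_0$ that are neither in nor adjacent to $Z$, and put $j=|I|$. Each location of $I_0$ is lost with probability at most $1/(2K)$. By Markov's inequality, $j\ge(1-1/K)|I_0|$ with conditional probability at least $1/2$. In that case $j\ge1$ and $r<Kj$.

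Let $k$ clusters of the partition meet $T$. They are discovered and non-null, so $k+j\le r$, and they do not meet $I$. If $T\neq\emptyset$, apply the claim at the root, and mark for each location of $I$ a vertex of the subtree whose shell contains it. Every vertex on the paths from the root to the marked vertices is either marked or one of the $k-1$ non-leaf vertices. The union of these paths therefore has fewer than $Kj$ edges. If $T=\emptyset$, mark the root $j$ times, and the same conclusion holds.

List the marked vertices, with repetitions, in depth-first order as $y_1,\dots,y_j$. The walk from the root through $y_1,\dots,y_j$ crosses each edge at most once in each direction. Each of its $j$ legs consists of upward steps followed by downward steps, and in total there are at most $m=\lfloor Kj\rfloor$ steps of each kind.

Let $\mathcal Y_j$ be the set of all vertex sequences produced by such walks. It is determined by $T$. A walk is specified by its $j$ upward lengths, its $j$ downward lengths, and the child chosen at each downward step. Hence
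$$|\mathcal Y_j|\le\binom{m+j}{j}^2(2d)^m\le\big\{e^2(K+1)^2(2d)^K\big\}^j.$$

**Step 4: such walks are unlikely.** Let $A_j$ be the event that some $(y_1,\dots,y_j)\in\mathcal Y_j$, with all $u(G_{y_i})\le8KL$, admits distinct reported null locations $x_i\in W\cap G_{y_i}$ that are pairwise non-adjacent and neither in nor adjacent to $Z$.

Given $\mathcal F$, each such vertex sequence offers at most $(8KL/\tau)^j$ candidate tuples of locations. As $Z$ is independent of the data and the draw, lemma 3.2 shows that each admissible tuple is reported with conditional probability at most $(ea\tau)^j$. Thus
$$P(A_j)\le\big\{8e^3K(K+1)^2(2d)^KaL\big\}^j\le\big\{362K^3(2d)^KaL\big\}^j\le(\delta/2)^j.$$
On $\mathcal B$, if $j\ge(1-1/K)|I_0|$ and (6) holds, then $A_j$ occurs. Therefore
$$\tfrac12P(\mathcal B)\le3\delta+\sum_{j\ge1}(\delta/2)^j\le4\delta,$$
and $P(\mathcal B)\le\alpha$. $\square$

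### A.5 Proof of theorem 5.1

Lemmas 3.2 and 3.3 and inequality (3) hold for the modified draw, now with $t(\tau)/\tau=a\tau\le a$. We use the notation of appendix A.2.

(a) The bound on $\mathrm{FDR}_c$ follows as before, since replacing $R$ by the empty set makes $Q_c$ zero.

For a partition of $D$, if $R'\ne\emptyset$ then the discovered clusters have total size at least $|R|\ge\tau n$. By (3),
$$E(Q_s1_{\mathcal E}\mid\tau,W)\le\frac1{\tau n}\sum_{C\text{ null}}|C|\,ea\tau(L+1)\le ea(L+1)\le q/2.$$
Adding $P(\mathcal E^c)\le q/2$ gives the bound.

(b) Let $\mathcal P^*$ consist of the maximal null nodes and the singletons of $D_1$. This is a fixed $\mathcal S$-partition of $D$. Let $A$ be the total size of its discovered null clusters.

In any cut, each discovered null cluster lies in a discovered maximal null node, so these clusters have total size at most $A$. The discovered non-null clusters have total size at least $|R'\cap D_1|$. Hence every cut has
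$$Q_s\le\frac{A}{A+|R'\cap D_1|}=Q_s(\mathcal P^*),$$
and (a) applies.

(c) We always have $|R'\cap D_1|\ge|R\cap D_1|-\tau n$. By (5), $E|R'\cap D_1|$ is at least the expectation of the modified score at the draw. Now apply (4) to that score with $U=D$ and $k=1$. $\square$

### A.6 Proof of theorem 6.1

Divide $D$ into $M$ consecutive blocks of length $b=n/M$. In case (a) take $M=n$. In cases (b) and (c), let $M$ be the power of two with $2s\le M<4s$. Let $V$ be the number of null blocks that meet $R$.

**Step 1: $P(V\ge k)\le\varepsilon$ for every placement.**

*Case (a).* Draw $N=\lfloor e^\ell/4\rfloor$ independent subsets of $D$, each omitting each location independently with probability $e^{-\ell/(2s)}$. Let $T$ and $I$ be disjoint sets of sizes $s$ and $k$. The number of subsets that miss $T$ is binomial with mean $m=Ne^{-\ell/2}\ge100n$. The number that miss $T$ and meet $I$ is binomial with mean at least $(1-e^{-2})m$.

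By Chernoff's bounds, except with probability $2e^{-m/48}$, the first number is at most $5m/4$ and the second is at least $5m/8$. There are at most $3^n$ pairs $(T,I)$, and $2\cdot3^ne^{-m/48}<1$. So some realization satisfies both inequalities for all pairs. Let $\mathcal S_\ell$ consist of its nonempty sets, $D$ and the singletons. Then $|\mathcal S_\ell|\le N+n+1\le e^\ell/2$.

Take $T=D_1$. If a shape $B$ misses $T$, the requirement for the one-cluster partition $\{B\}$ says that $P(R\cap B\ne\emptyset)\le q$. If $V\ge k$, then $R$ meets at least half of the drawn subsets that miss $T$. Averaging over those subsets gives $P(V\ge k)\le2q$.

*Case (b).* Suppose that $V=j\ge k$, so that $j\ge8M2^{-1/q}$. Split exactly those dyadic intervals that strictly contain one of these $j$ blocks. At depth $i<\log_2M$ there are at most $\min(2^i,j)$ splits. The resulting partition therefore has at most
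$$2j+j\log_2(M/j)\le j(1/q-1)$$
clusters. At least $j$ of them are discovered and null, so $Q_c>q$. Thus $P(V\ge k)\le\alpha$.

*Case (c).* Use the fixed dyadic partition that keeps the null blocks whole and divides the other blocks into singletons. Its discovered non-null clusters have total size at most $s$, so $Q_s\ge bV/(bV+s)$. Since $k\ge s/b$, the event $V\ge k$ implies $Q_s\ge1/2$. Thus $P(V\ge k)\le2q$.

**Step 2: few false blocks imply low power.** Choose $s$ distinct blocks at random, one after another, and place a signal at a uniform location in each. Let $x^*$ be the last signal placed. The average power is $P(x^*\in R)$, which is at most
$$\varepsilon+P\big(g(p)>\gamma\big)+P\big(x^*\in R,\ V<k,\ g(p_{x^*})\le\gamma\big).\tag{7}$$

Condition on the first $s-1$ signal locations, and call the other $M'=M-s+1$ blocks free. Let $E_0$ denote expectation when all free blocks are null. Let $\mathcal J$ be the set of free blocks that meet $R$, and let $\Lambda_i$ be the average of $g(p_x)1\{g(p_x)\le\gamma\}$ over free block $i$.

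The events $x^*\in R$ and $V<k$ together imply $|\mathcal J|\le k$. Changing measure at $x^*$ and averaging over its position, we bound the last term of (7) by
$$\frac1{M'}E_0\Big[1\{|\mathcal J|\le k\}\sum_{i\in\mathcal J}\Lambda_i\Big].$$
Under $E_0$, each $\Lambda_i$ has mean at most $1$ and variance at most $\gamma/b$. When $|\mathcal J|\le k$, the Cauchy–Schwarz inequality gives
$$\sum_{i\in\mathcal J}\Lambda_i\le k+\Big\{k\sum_{i\text{ free}}(\Lambda_i-E_0\Lambda_i)^2\Big\}^{1/2}.$$
The last term of (7) is therefore at most $k/M'+\{k\gamma/(M'b)\}^{1/2}$. Since $M'\ge M/2\ge s$, this is at most $k/s+\sqrt{2k\gamma/n}$. Some placement has power no greater than the average, which proves the theorem. $\square$
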